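\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\wrong}{\mathrm{wrong}}
\newcommand{\past}{\mathrm{past}}
\newcommand{\fut}{\mathrm{future}}
\newcommand{\Rot}{\mathrm{Rot}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

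\title{A Converse to the Gordon--Greenwald--Marks Reduction,\\ and the Limits of Efficient $\Phi$-Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduction of Gordon, Greenwald, and Marks and the forecasting reduction of Farina and Perdomo both minimize $\Phi$-regret by first learning the deviations online. We prove that this step is necessary. For every function class $\cF$, regret against deviations that $\cF$ controls through black-box maps can be minimized in polynomially many rounds, by polynomial-size circuits, if and only if $\cF$ can be learned online with such resources. The same equivalence holds for high-dimensional calibration. It needs no contexts: the algorithm itself chooses every point at which a deviation is evaluated.

The construction also gives lower bounds for explicit classes, with no oracles. If learning parity with noise is hard, then no efficient algorithm minimizes regret against deviations that use a single halfspace to choose between two affine maps. Under the same assumption, no efficient forecaster gives low swap regret to all downstream agents with four actions. Unconditionally, proximal regret and linear swap regret cannot be minimized together at a polynomial rate, although each admits an efficient $\sqrt T$ algorithm. Hence there is no richest tractable class of deviations.
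\end{abstract}

\tableofcontents

\section{Introduction}

A decision maker has low $\Phi$-regret if no rule $\phi\in\Phi$ for modifying her actions would have lowered her loss by much. Larger classes $\Phi$ give stronger equilibria, and a long line of work has enlarged the classes that can be handled in polynomial time. These now include linear maps \cite{DFFPS25,AFFLS26}, low-degree polynomials \cite{ZAFS24,Z+25}, and balls in reproducing kernel Hilbert spaces \cite{FP26}.

Two general reductions organize this area. Gordon, Greenwald, and Marks (GGM) \cite{GGM08} combine an online learner for $\Phi$ with a fixed-point computation. Farina and Perdomo \cite{FP26} combine an online learner with an expected variational inequality (EVI) to obtain calibrated forecasts, and then best respond. In both cases the second ingredient is known to be necessary \cite{HK07,FP26}. But expected fixed points and EVIs can always be computed efficiently. What limits both reductions is the first ingredient, since few classes have efficient online learners.

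There are good reasons to hope that this ingredient can be avoided. An online learner must predict at points chosen by an adversary, whereas a deviation is evaluated only at points that the decision maker chose to play. Some algorithms exploit this freedom. For every fixed accuracy, one can compete with \emph{all} deviations in polynomial time \cite{DDFG24,PR24}. Gradient descent has $\sqrt T$ regret against all proximal maps \cite{CDLWZ25}, a class far too large to learn. This leaves two questions, the second of which is raised in \cite{FP26}.

\begin{enumerate}[label=(Q\arabic*)]
\item Does efficient $\Phi$-regret minimization require efficient online learning? Or could a third reduction handle classes that are hard to learn, such as halfspaces?
\item What is the richest class of deviations against which regret can be minimized?
\end{enumerate}

For (Q1), we show that online learning is necessary for any method that treats the way a class enters the deviations as a black box, as the two known reductions do. We also show that halfspaces are intractable for every method, under a standard assumption. For (Q2), we show that no richest class exists.

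\subsection{Background: Learning, Forecasting, and Decision-Making}

Throughout, $\cZ$ is the Euclidean unit ball of $\R^n$. Algorithms may randomize, which covers the mixed strategies of \cite{ZAFS24,FP26}.

\begin{definition}[Three online problems]\leavevmode
\begin{itemize}
\item \emph{Online learning} of a finite class $\cF_m$ of functions $\{\pm1\}^m\to[-1,1]$. The algorithm sees $x_t$, predicts $\hat f_t\in[-1,1]$, and then sees a label $b_t\in\{\pm1\}$. Its regret against $f\in\cF_m$ is $\sum_t b_t(f(x_t)-\hat f_t)$.
\item \emph{Calibration} over a convex set $\cY\subset\R^n$. The algorithm forecasts $p_t\in\cY$ and then sees $y_t\in\cY$. Its error on a test $h:\cY\to\R^n$ is $\sum_t h(p_t)^\top(y_t-p_t)$.
\item \emph{$\Phi$-regret minimization.} The algorithm plays $z_t\in\cZ$ and then sees $\ell_t$ with $\|\ell_t\|_2\le1$. Its regret against $\phi:\cZ\to\cZ$ is $\sum_t\ell_t^\top(z_t-\phi(z_t))$.
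\end{itemize}
\end{definition}

The second problem is the online multicalibration problem of \cite{FP26} with the contexts removed.

\begin{definition}[Tractability]\label{def:tractable}
A family of problems is \emph{tractable} if there is a constant $C\ge1$ with the following property. For every $\eps\in(0,1/2]$ and every $T\ge(\mathrm{size}/\eps)^C$, some randomized circuit with at most $T^C$ gates plays $T$ rounds and has expected regret (or error) at most $\eps T$, for every fixed sequence and every fixed comparator. The size of a problem is $m$ or $n$ unless stated otherwise.
\end{definition}

A polynomial-time algorithm with regret $\poly(\mathrm{size})\,T^{1-\Omega(1)}$ meets this definition. We use circuits because our converse is nonuniform. Numbers have polynomially many bits, and we suppress rounding errors, which can be made exponentially small.

\begin{fact}[Farina and Perdomo \cite{FP26}]\label{fact:fp}\leavevmode
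\begin{enumerate}[label=(\alph*)]
\item Suppose that in each round a bounded function $h_t$ is chosen, and $p_t$ is drawn so that $\E[h_t(p_t)^\top(y-p_t)]\le\eps$ for all $y\in\cY$. Then the expected error on a test $h$ is at most $\eps T+\sum_t\E[(h-h_t)(p_t)^\top(y_t-p_t)]$. For well-bounded $\cY$, such a distribution can be found in polynomial time from evaluations of $h_t$ \cite{EVI25}.
\item Let $\sigma(p)\in\argmin_{z\in\cZ}p^\top z$. If $p_t$ forecasts $\ell_t$, then the regret of $z_t=\sigma(p_t)$ against $\phi$ is at most the error on the test $\sigma-\phi\circ\sigma$.
\end{enumerate}
\end{fact}

\subsection{Contributions and Techniques}

\paragraph{A Converse to GGM.}
Call a deviation \emph{$\cF$-gated} if it computes features $x(z)$ of the action and uses $f(x(z))$, for some $f\in\cF$, to choose between two replacements $\psi_+(z)$ and $\psi_-(z)$. The algorithm can evaluate $x$ and $\psi_\pm$, and $f$ is chosen in hindsight.

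\begin{informal}[Informal; see Theorem~\ref{thm:main}]
For every $\cF$, the following problems are either all tractable or all intractable: online learning of $\cF$, calibration against $\cF$-gated tests, and regret minimization against $\cF$-gated deviations.
\end{informal}

The two reductions of \cite{FP26} therefore lie on a cycle of equivalences. The theorem assumes no closure property of $\cF$ and no cryptography. The learner it produces is agnostic and succeeds on every sequence.

The difficulty is to make an algorithm visit hard contexts when it is free to avoid them. We arrange time as the leaves of a tree and give each node a random tag. The outcome in each round displays the tags on the current path. We show that an algorithm whose actions reveal the current tag at depth $i-1$ must also reveal the current tag at depth $i$. A gated deviation penalizes weight on children that have not yet appeared, and one linear deviation makes weight on past children no larger than weight on future children. At the leaves, the algorithm would have to reveal a tag before seeing it.

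The gated deviation needs information about the tags that the algorithm cannot compute. We extract it from the mere failure of online learning. If efficient learners have large regret, then $f(x_t)$ and the label $b_t$ remain correlated given everything that small circuits can predict about them. We use the label to mask a bit of a tag, and $f$ to partly unmask it.

\paragraph{One Halfspace Is Hard.}
For explicit classes, the tags can be generated by the class itself.

\begin{informal}[Informal; see Theorems~\ref{thm:calib} and~\ref{thm:half}, and Corollary~\ref{cor:downstream}]
If learning parity with noise is hard, then the following are intractable: calibration against halfspace tests, forecasting with low swap regret for all four-action agents, and regret minimization against piecewise affine deviations with two pieces.
\end{informal}

The proof for deviations uses only $2^{O(n)}$ of them, so Hedge attains regret $O(\sqrt{nT})$ against them in exponential time. To our knowledge, this is the first superpolynomial gap between the statistical and computational costs of $\Phi$-regret with linear losses, mixed strategies, and no contexts.

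\paragraph{No Richest Class.}
Proximal maps seem to contradict the converse, since they are tractable without being learnable. Their tractability turns out to be fragile.

\begin{informal}[Informal; see Theorem~\ref{thm:prox}]
Against the proximal maps together with one linear map, every algorithm has average regret $1/\poly(n)$ at some horizon $T=n^{\Omega(\log n)}$, regardless of running time.
\end{informal}

\paragraph{Scope.}
The equivalence is up to polynomial factors and produces circuits, not a uniform algorithm. It gives oracle access to the maps $x,\psi_\pm$; Remark~\ref{rem:lo} replaces this by the usual linear optimization oracle for the action set. The other results use no oracles. All lower bounds concern inverse-polynomial accuracy, and constant accuracy is achievable in polynomial time \cite{DDFG24,PR24,Peng25}.

\subsection{Related Work}

\paragraph{$\Phi$-Regret Minimization.}
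Tree-shaped adversaries were used to bound full swap regret from below in \cite{DDFG24,PR24,DFGSZ24}. Our level-by-level argument descends from them, and from Peng's quasipolynomial lower bound for high-dimensional calibration \cite{Peng25}; see \cite{FM26,Sharp26} for sharper bounds on that problem. Those results are statistical and allow arbitrary deviations or tests. Ours must use the hidden function only linearly, and must tolerate its being weakly correlated with the data. Anagnostides et al.\ prove PPAD-hardness of correlated equilibria in polytope games \cite{ADF26}, again with unrestricted deviations. Proximal regret is due to Cai et al.\ \cite{CDLWZ25}, and Soleymani, Farina, and Jaillet \cite{SFJ26} develop a general theory of such guarantees.

\paragraph{Multicalibration.}
With contexts, auditing multicalibration is equivalent to weak agnostic learning \cite{HKRR18}. Without contexts, Gopalan, Hu, and Rothblum \cite{GHR24} show that auditing decision calibration \cite{ZKSME21} is as hard as agnostically learning halfspaces. This is the closest earlier hardness result. It does not bound the cost of \emph{producing} calibrated forecasts, since in their batch setting the constant mean forecast is calibrated. Fortnow and Vohra \cite{FV09} design tests, not based on calibration, that are computationally hard to pass. Forecasting for all downstream agents is studied in \cite{RS24,R+26}.

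\paragraph{Pseudorandomness.}
Lemma~\ref{lem:sim} is the standard boosting argument behind complexity-theoretic regularity, leakage simulation, and outcome indistinguishability \cite{TTV09,JP14,DKRRY21}. Generating tags from parent tags follows Goldreich, Goldwasser, and Micali \cite{GGM86}. Deriving pseudorandomness from hardness of learning goes back to \cite{BFKL93}, and the link between halfspaces and noisy parities to \cite{KKMS08}.

\section{A Converse to the GGM Theorem}

Fix a family $\cF=(\cF_m)_{m\ge1}$. An \emph{interface} is a triple of maps $x:\cZ\to\{\pm1\}^m$ and $\psi_+,\psi_-:\cZ\to\cZ$. It defines the \emph{$\cF$-gated deviations}
\[
\phi_f(z)=\frac{1+f(x(z))}2\,\psi_+(z)+\frac{1-f(x(z))}2\,\psi_-(z),\qquad f\in\cF_m .
\]
Taking $\psi_+=\psi_-$ gives a single fixed deviation. \emph{$\cF$-gated tests} over $\cY=\cZ$ are defined by the same formula. An algorithm receives oracle access to a list of $L$ interfaces and must handle all deviations, or tests, that they define. The size of the problem is $n+m+L$.

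\begin{theorem}\label{thm:main}
For every family $\cF$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Online learning of $\cF$ is tractable.
\item Calibration against $\cF$-gated tests is tractable.
\item Regret minimization against $\cF$-gated deviations is tractable.
\end{enumerate}
\end{theorem}

We will use the following standard derandomization twice.

\begin{fact}\label{fact:avg}
Suppose that a distribution over learners of circuit size $S$ has expected regret at most $\beta H$ on every sequence of length $H$. Then a deterministic learner of size $\poly(S,H,m,1/\beta)$ has regret at most $2\beta H$ on every sequence.
\end{fact}

Indeed, average the predictions of $O(Hm/\beta^2)$ independent samples. Regret is affine in the predictions, so Hoeffding's inequality and a union bound over the $2^{H(m+1)}$ sequences apply.

\begin{proof}[Proof of (i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
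These implications are the reductions of \cite{FP26}. Run one deterministic learner for each interface, and substitute its current prediction rule for $f$. Let $h_t$ be the Hedge mixture of the resulting $L$ tests, and draw $p_t$ as in Fact~\ref{fact:fp}(a). Give each learner the example $x(p_t)$, with a random label of mean $(\psi_+(p_t)-\psi_-(p_t))^\top(y_t-p_t)/4$. The expected error on any gated test is at most $\eps T+O(\sqrt{T\log L})$ plus twice the learner's regret. This proves (ii). For (iii), apply Fact~\ref{fact:fp}(b), noting that $(\sigma-\phi_f\circ\sigma)/2$ is a gated test.
\end{proof}

The rest of this section proves (iii)$\Rightarrow$(i).

\subsection{Forcing a Forecaster down a Tree}\label{sec:tree}

Fix integers $k,B,d\ge2$, and take the complete $B$-ary tree of depth $k$. The children of $v$ are $v1,\dots,vB$. The $T=B^k$ leaves, in lexicographic order, are the rounds. Each node $v$ other than the root has a random \emph{tag} $\tau_v\in\{\pm1\}^d$.

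Outcomes have $N=2kBd$ coordinates, grouped into \emph{blocks} $(i,c)\in[k]\times[d]$. The coordinates of a block are indexed by $[B]\times\{\pm1\}$. Let $Y$ be the set of vectors in which every block is a probability distribution. If the depth-$i$ ancestor of leaf $t$ is $vj$, then block $(i,c)$ of $y_t\in Y$ is the point mass on $(j,\tau_{vj,c})$.

Let $\Delta_{i,j,c}\in\R^N$ equal $\pm1$ at the coordinates $(j,\pm1)$ of block $(i,c)$, and zero elsewhere. Define the linear map $\xi^i:\R^N\to\R^d$ by $\xi^i(p)_c=\sum_j\Delta_{i,j,c}^\top p$. Then $\xi^i(y_t)$ is the current tag at depth $i$.

\paragraph{Forecasts and basic tests.}
A \emph{weighted forecaster} outputs, before seeing $y_t$, a vector $p_t$ with $\|p_t\|_2\le20N$ and a weight $\omega_t\in[1/2,1]$. Unless a round has been fixed, expectations also average over a uniformly random $t$, which we drop from the notation. The \emph{bias} of a test $h$ is $\E[\omega\,h(p)^\top(y-p)]$.

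Obtain $\hat p\in Y$ from $p$ by zeroing the negative entries and normalizing each block, with an all-zero block becoming uniform. The set $Y$ is defined by at most $2N$ inequalities $w^\top p\le\theta$ with $w\in\{0,\pm1\}^N$: one for each coordinate and two for each block sum. We have
\begin{equation}\label{eq:repair}
\|p-\hat p\|_1\le2\sum_{(w,\theta)}(w^\top p-\theta)_+ .
\end{equation}

Given $\Lambda\ge1$, let $M$ be the block-diagonal matrix whose entry in block $(i,c)$, row $(j,\pm1)$, and column $(j',\pm1)$ is $(7\Lambda)^{-i}\sign(j-j')/d$, where $\sign0=0$. It is antisymmetric, so $(Mp)^\top(y-p)=y^\top Mp$. The \emph{basic tests} are
\begin{itemize}
\item the linear test $p\mapsto Mp$,
\item the constant tests given by the signed coordinate vectors, and
\item the tests $-w\,1\{w^\top p>\theta\}$ for the inequalities defining $Y$.
\end{itemize}

\paragraph{Measuring errors.}
Let $vj_*$ be the current node at depth $i$. Within block $(i,c)$ of $\hat p$, define
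\begin{align*}
\miss_{i,c}&=1-\hat p(j_*,\tau_{vj_*,c}), &
\wrong_{i,c}&=\textstyle\sum_j\hat p(j,-\tau_{vj,c}),\\
\past_{i,c}&=\textstyle\sum_{j<j_*}\big(\hat p(j,1)+\hat p(j,-1)\big), &
\fut_{i,c}&=\textstyle\sum_{j>j_*}\big(\hat p(j,1)+\hat p(j,-1)\big).
\end{align*}
Dropping the index $c$ denotes the average over $c$, and $\miss_0=0$. The definitions give
\begin{equation}\label{eq:identities}
\sum_j\tau_{vj,c}\,\Delta_{i,j,c}^\top(y-\hat p)=2\,\wrong_{i,c},
\qquad
|\xi^i(\hat p)_c-\xi^i(y)_c|\le2\,\miss_{i,c}.
\end{equation}

We call the tags \emph{$\alpha$-unpredictable} for a forecaster if
\[
\E\,\fut_i\le2\,\E\,\wrong_i+\alpha\quad\text{for all }i,
\qquad\text{and}\qquad
\E\,\miss_k\ge\tfrac12-\alpha .
\]
Independent uniform tags are $0$-unpredictable. The reason is that $p_t$ is independent of the tags of future siblings, and of the tag of leaf $t$ itself.

\begin{lemma}\label{lem:tree}
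Suppose that the tags are $\alpha$-unpredictable, that $\E[\omega\,y^\top M\hat p]\le\alpha$, and that
\begin{equation}\label{eq:step}
\E\,\wrong_i\le\Lambda\,\E\,\miss_{i-1}+\alpha\qquad\text{for all }i\in[k].
\end{equation}
Then $\alpha\ge(7\Lambda)^{-k}/10$.
\end{lemma}

\begin{proof}
Put $e_i=\E\,\miss_i$ and $g_i=\E[\omega(\past_i-\fut_i)]$. By the definition of $M$, we have $\sum_i(7\Lambda)^{-i}g_i\le\alpha$. Since $\omega\in[1/2,1]$, we have $\E\,\past_i\le2\,\E\,\fut_i+2g_i$. Also $\miss_i\le\wrong_i+\past_i+\fut_i$. Therefore
\[
e_i\le\E\,\wrong_i+3\,\E\,\fut_i+2g_i
\le7\,\E\,\wrong_i+3\alpha+2g_i
\le7\Lambda e_{i-1}+10\alpha+2g_i .
\]
Multiplying by $(7\Lambda)^{-i}$ and summing gives $(7\Lambda)^{-k}e_k\le4\alpha$. Now use $e_k\ge1/2-\alpha$.
\end{proof}

The loss per level does not depend on $B$. This lets the horizon $B^k$ exceed any fixed polynomial in $N/\alpha$.

Given an accuracy $\eps$, call a quantity \emph{small} if it is at most $N^{O(1)}\eps^{\Omega(1)}$, where the exponents are absolute constants. In particular, they do not depend on $k$. The \emph{standard parameters} are
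\[
B=d^{3k},\qquad\Lambda=d^2,\qquad\eps=B^{-c_0}.
\]
Here $c_0$ is a sufficiently large absolute even integer, $k\ge c_0$ is a constant, and $d$ is large in terms of $k$. Then $N\le B^2$, and $1/T\le\eps$ is small.

The next lemma says what we need from a class of deviations. It must supply a \emph{hint} for each bit of a child's tag, which can be computed from the parent's tag and which acts like that bit on average.

\begin{lemma}\label{lem:hints}
With standard parameters, a weighted forecaster cannot satisfy all of the following.
\begin{enumerate}[label=(\alph*)]
\item Every basic test has small bias.
\item The tags are $\alpha$-unpredictable for a small $\alpha$.
\item For every $(i,j,c)$ with $i\ge2$, there are a random function $\hat u$ and a random variable $u$, both bounded in absolute value by $d/16$, with the properties below. Here $v$ is the current node at depth $i-1$.
\begin{itemize}
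\item The test $\hat u(p)\Delta_{i,j,c}$ has small bias.
\item Outside an event of small probability, $\|\xi^{i-1}(p)-\tau_v\|_1<1/2$ implies $\hat u(p)=u$.
\item $\big|\E[\omega\,(u-\tau_{vj,c})\,\Delta_{i,j,c}^\top(y-\hat p)]\big|$ is small.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $w^\top y\le\theta$, the bias of $-w\,1\{w^\top p>\theta\}$ is at least $\E(w^\top p-\theta)_+/2$. By \eqref{eq:repair}, $\E\|p-\hat p\|_1$ is small. Hence so is $\E[\omega\,y^\top M\hat p]$.

We verify \eqref{eq:step}. Fix $(i,c)$ with $i\ge2$, and write $r_j=\Delta_{i,j,c}^\top(y-\hat p)$, so that $\sum_j|r_j|\le2$. Let $u_j,\hat u_j$ be the objects in (c), and let $Q$ be the event that $\hat u_j(p)\ne u_j$ for some $j$. By Markov's inequality and \eqref{eq:identities}, $\Pr[Q]\le4d\,\E\,\miss_{i-1}+\text{small}$. Up to small additive terms,
\[
\E\,\wrong_{i,c}
\le\E\Big[\omega\sum_j\tau_{vj,c}\,r_j\Big]
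\le\E\Big[\omega\sum_ju_jr_j\Big]
\le\E\Big[\omega\sum_j\hat u_j(p)r_j\Big]+\frac d4\Pr[Q]
\le d^2\,\E\,\miss_{i-1}.
\]
For $i=1$, use the constant tests $\tau_{j,c}\Delta_{1,j,c}$ in \eqref{eq:identities}. (Here and below, (a) is required for each fixed outcome sequence, so the sign of a constant test may depend on the tags.)

Lemma~\ref{lem:tree} now applies with a small $\alpha$, and gives $\alpha\ge(7d^2)^{-k}/10\ge1/(10B)$. This is false once the absolute constant $c_0$ is large enough.
\end{proof}

\subsection{Reading Forecasts from Actions}\label{sec:actions}

We now turn a decision maker into a weighted forecaster. Let $n=N+1$, write $z=(z_0,z')\in\R\times\R^N$, and put $R=10N$. Nature plays
\[
\ell_t=-\tilde y_t/2,\qquad\text{where }\tilde y_t=(1,y_t/R).
\]
On the \emph{cap} $\{z_0\ge1/2\}$, set $p=Rz'/z_0$ and $\omega=z_0$. Elsewhere set $p=0$ and $\omega=1$.

For an antisymmetric matrix $A$ of operator norm at most one and a gate $\gamma:\cZ\to[-1,1]$, define
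\[
\Rot[\gamma,A](z)=\frac{z+\sqrt\eps\,\gamma(z)Az}{1+\eps}.
\]
This maps $\cZ$ into itself, because $Az\perp z$. We use the matrices given by
\[
A_Mz=(0,Mz'/N)\qquad\text{and}\qquad A_wz=(-w^\top z',\,z_0w)/N\quad(w\in\{0,\pm1\}^N).
\]

\begin{lemma}\label{lem:actions}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Consider the deviation that fixes the cap and sends all other points to $(1,0)$. Expected regret at most $\eps T$ against it implies $\Pr[z_0<1/2]\le5\eps$.
\item Suppose that $\Pr[z_0<1/2]$ is small, and that on the cap $\gamma$ is a function of $p$. Expected regret at most $\eps T$ against $\Rot[\gamma,A_w]$ implies that the test $\gamma w$ has small bias. The same holds for $\Rot[1,A_M]$ and the test $Mp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Off the cap, the first deviation gains $(1-z_0-y^\top z'/R)/2\ge1/5$. This proves (a). For (b), the regret bound and $\|\tilde y\|_2\le2$ give $\E[\gamma(z)\tilde y^\top Az]\le6\sqrt\eps$. On the cap,
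\[
\tilde y^\top A_wz=\frac{\omega\,w^\top(y-p)}{RN},
\qquad
\tilde y^\top A_Mz=\frac{\omega\,y^\top Mp}{R^2N}.
\]
The rounds off the cap contribute a small amount.
\end{proof}

Thus $O(N)$ fixed \emph{basic deviations} enforce condition (a) of Lemma~\ref{lem:hints}. Each is affine on both sides of some hyperplane.

\subsection{Reducing Online Learning to $\Phi$-Regret Minimization}

\begin{lemma}\label{lem:sim}
Let a bit string $W$ and a vector $\zeta\in[-1,1]^3$ be jointly distributed, and let $S$ and $1/\delta$ be positive integers. There is a circuit $q$ of size $\poly(S,1/\delta)$, with values in $[-1,1]^3\cap\delta\mathbb Z^3$, such that
\[
\big\|\E\big[a(W,q(W))\,(\zeta-q(W))\big]\big\|_\infty\le\delta
\]
for every circuit $a$ of size at most $S$ with values in $[-1,1]$.
\end{lemma}

\begin{proof}
Start with $q=0$, and suppose that some $a$ violates the bound in some coordinate. Since $a$ is an average of its $\pm1$-valued thresholds, one of them, possibly negated, has correlation greater than $\delta$ with that coordinate of $\zeta-q$. Add $\delta$ times this threshold to that coordinate of $q$, and clip to $[-1,1]$. This lowers $\E\|\zeta-q\|_2^2$ by at least $\delta^2$ and adds $O(S+\log(1/\delta))$ gates. The process stops within $3/\delta^2$ steps.
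\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii)$\Rightarrow$(i)]
Let $C$ be the constant from (iii), and set $k=\lceil C(c_0+4)\rceil$. Given $m$ and an integer $1/\beta\ge2$, let $d=(m/\beta)^2+d_0$, where $d_0$ is a large constant depending on $C$. Use the standard parameters, and put
\[
H=8T/\beta\le T^2,\qquad\delta=T^{-10}.
\]
Let $S$ be a sufficiently large power of $T$. Then $T$, $H$, $S$, and $1/\delta$ are polynomial in $m/\beta$.

Fix any distribution $P$ over sequences $(x_s,b_s)_{s\le H}$. We will build a learner whose size is at most a fixed polynomial in $T$ and whose expected regret under $P$ is at most $3\beta H$. This suffices. There are finitely many such learners and sequences, so the minimax theorem and Fact~\ref{fact:avg} give one learner with regret at most $6\beta H$ on every sequence. Restarting it handles longer horizons.

\medskip\noindent\emph{Step 1: The learner.}
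Draw a sequence from $P$, and let $f\in\cF_m$ be best in hindsight. For $s=1,\dots,H$ in turn, apply Lemma~\ref{lem:sim} to
\[
W_s=(x_1,b_1,q_1,\dots,x_{s-1},b_{s-1},q_{s-1},x_s),
\qquad
\zeta_s=\big(f(x_s),\ b_s,\ f(x_s)b_s\big).
\]
Write $q_s=(\bar f_s,\bar b_s,\bar g_s)$ for the resulting estimate, and $\kappa_s=\bar g_s-\bar f_s\bar b_s$ for the estimated covariance. The learner computes the $q_s$ in order and predicts $\bar f_s$. Since
\[
b_s(f(x_s)-\bar f_s)=\kappa_s+(f(x_s)b_s-\bar g_s)-\bar f_s(b_s-\bar b_s),
\]
its expected regret is at most $\sum_s\E\kappa_s+2\delta H$.

Suppose, for a contradiction, that $\sum_s\E\kappa_s\ge\beta H$. Call example $s$ \emph{good} if $\kappa_s\ge\beta/2$. As $\kappa_s\le2$, the expected number of good examples is at least $\beta H/4$. So with probability at least $\beta/8$ there are at least $\beta H/8=T$ of them.

\medskip\noindent\emph{Step 2: Masking the tags.}
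Draw the tags independently and uniformly. For each $(i,j,c)$ with $i\ge2$, form a \emph{stream} by concatenating $d$ independent runs of Step~1, each with its own function $f$. Streams are independent of one another and of the tags. Assign the successive good examples of stream $(i,j,c)$ to the nodes of depth $i-1$, in lexicographic order. A stream runs out with probability at most $(1-\beta/8)^d\le\delta$.

Suppose that node $v$ receives an example $(x,b)$ with estimates $\bar f,\bar b,\kappa$. Using fresh randomness, draw a \emph{pad} $\pi\in\{\pm1\}$ with mean $\tau_{vj,c}(b-\bar b)/2$. The $(j,c)$ \emph{entry} of $v$ consists of the number of the run and $(x,\bar f,\kappa,\pi)$. Its hint is
\[
u=\frac{2\pi\,(f(x)-\bar f)}{\kappa},\qquad\text{so that }|u|\le8/\beta\le d/16 .
\]
If the stream has run out, the entry is blank and $u=0$. Store the entries of $v$ in a table, under the key $(i-1,\tau_v)$. If keys collide, the earlier node wins. A collision has probability at most $4T^22^{-d}$.

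\medskip\noindent\emph{Step 3: The interfaces.}
Fix a stream $(i,j,c)$ and a run $r\in[d]$, and write $A=A_{\Delta_{i,j,c}}$. For $z$ in the cap, look up the key $(i-1,\sign\xi^{i-1}(p))$. If it is present and its $(j,c)$ entry comes from run $r$, read $x_r(z)$ and $\bar f_r(z)$ from that entry, and set $\lambda_r(z)=\beta\pi/(2\kappa)\in[-1,1]$. In all other cases, set $\lambda_r(z)=\bar f_r(z)=0$ and let $x_r(z)$ be a fixed string.

Include the interface $(x_r,\Rot[\lambda_r,A],\Rot[-\lambda_r,A])$, whose gated deviations are $\Rot[\lambda_r\cdot(f\circ x_r),A]$. Also include the fixed deviation $\Rot[-\lambda_r\bar f_r,A]$. Finally, include the basic deviations.

The problem has size at most $B^4$, so $T\ge(\mathrm{size}/\eps)^C$. Let $\cA$ be the circuit given by (iii), and run it on the losses of Section~\ref{sec:actions}. Its guarantee holds for every realization of the tags and streams. With $f_r$ the function of run $r$, put
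\[
\hat u=\frac4\beta\sum_{r=1}^d\lambda_r\cdot(f_r\circ x_r-\bar f_r).
\]
At most one summand is nonzero at any point. By Lemma~\ref{lem:actions}, condition (a) of Lemma~\ref{lem:hints} holds, and so does the first property in (c). The second holds by construction. It remains to prove (b) and the third property in (c).

\medskip\noindent\emph{Step 4: What small circuits can see.}
Call a node \emph{open} at time $t$ if it lies on the path to one of the leaves $1,\dots,t$. Fix $t$ and a stream $(i,j,c)$. Let $v$ be the current node at depth $i-1$. Let $\pi$ and $u$ be its pad and hint from this stream, and put $\tau=\tau_{vj,c}$.

Let $a\in[-1,1]$ be computed from all the tags and from the entries of the open nodes, by a circuit of size at most $\sqrt S$. We claim that
\begin{enumerate}[label=(\arabic*)]
\item replacing $\pi$ by an independent uniform sign changes $\E a$ by at most $T^{-5}$, and
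\item $|\E[a\,(u-\tau)]|\le T^{-5}$.
\end{enumerate}
Both claims also hold if some pads from other streams have been replaced by uniform signs.

To prove them, split according to the run $r$ and position $s$ of the example assigned to $v$. Fix the tags, all other runs, and the coins for all other pads. These are independent of run $r$. The event that $v$ receives position $s$ of run $r$ is now a function of $(W_s,q_s)$. On this event, every input of $a$ except $\pi$ is also a function of $(W_s,q_s)$, because the other open nodes at depth $i-1$ received earlier examples. These functions have circuits of size $\poly(T)$. That size does not depend on $S$, since the earlier estimates are part of $W_s$ and need not be recomputed.

Write $a=a_0+\pi a_1$, where $a_0,a_1\in[-1,1]$ do not depend on $\pi$. Drop the index $s$, and write $f$ for $f(x)$. Averaging over the pad gives
\begin{align*}
\E_\pi[a]-a_0&=\tfrac12\,a_1\tau\,(b-\bar b),\\
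\E_\pi[a\,(u-\tau)]&=\frac{a_0\tau}{\kappa}\big[(f-\bar f)(b-\bar b)-\kappa\big]+\frac{2a_1}{\kappa}(f-\bar f)-\frac{a_1}2(b-\bar b).
\end{align*}
The bracket equals $(fb-\bar g)-\bar f(b-\bar b)-\bar b(f-\bar f)$. So both right-hand sides are combinations of the coordinates of $\zeta_s-q_s$. The coefficients are $O(1/\beta)$, and together with the indicator of the event they are computable in size $S$ from $(W_s,q_s)$. By Lemma~\ref{lem:sim}, each pair $(r,s)$ contributes $O(\delta/\beta)$. There are $dH\le T^3$ pairs, and a blank entry has probability at most $\delta$. This proves the claims.

\medskip\noindent\emph{Step 5: The algorithm is a small circuit.}
Define the \emph{truncated} execution of $\cA$ by answering its oracle queries in round $t$ using only the part of the table that belongs to open nodes. Fix its coins. Any of the statistics of this execution through round $t$ that we use below is then a circuit of the kind allowed in Step~4.

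Fix $t$, and use claim (1) to replace the pads of all current nodes by uniform signs. There are at most $N\le T$ such pads, one per stream, so expectations change by at most $T^{-4}$. Every remaining pad of an open node masks the tag of a node that lies entirely in the past. After the replacement, the queries and action of round $t$ are therefore independent of the tags of all unopened nodes and of the tag of leaf $t$.

This has two consequences. First, the tags are $O(T^{-4})$-unpredictable for the truncated execution. Second, a query in round $t$ hits the key of an unopened node with probability at most $2T^{C+1}2^{-d}+T^{-4}$. The true and truncated executions agree until such a query occurs. So they agree throughout, except with probability $O(T^{-3})$.

This proves (b). The third property in (c) follows from claim (2), with $a=\omega\,\Delta_{i,j,c}^\top(y-\hat p)/2$ computed in the truncated execution. All conditions of Lemma~\ref{lem:hints} hold, a contradiction. Hence $\sum_s\E\kappa_s<\beta H$, and the learner of Step~1 has expected regret at most $3\beta H$.
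\end{proof}

\begin{remark}[Using only the oracle for the action set]\label{rem:lo}
Work on general convex sets usually assumes a linear optimization oracle for the action set \cite{DFFPS25,FP26}. The converse also holds if this is the only oracle and the interfaces are short programs that may call it. For each depth $i<k$, encode the entries of a node $v$ as $E_v\in\{\pm1\}^e$, where $e\le B^2$. Let $K_i$ be the convex hull of the points $(\tau_v,E_v)$ at depth $i$ and the base set $\{w\in\R^d:\|w\|_1\le d/2\}\times[-1,1]^e$. Use the action set $\cZ\times\prod_iK_i$, with zero loss on the new factors.

Maximizing over $K_i$ in direction $(\tau,0)$ performs the table lookup. Break ties in favor of the base set, and then of earlier nodes. A query in direction $(a,a')$ can return $(\tau_v,E_v)$ only if $a^\top\tau_v>d\|a\|_\infty/2$. For an independent uniform tag this has probability at most $e^{-d/8}$, which replaces $2^{-d}$ in Step~5. The dimension and program lengths are $B^{O(1)}$ with an absolute exponent, so the rest of the proof is unchanged after increasing $k$.
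\end{remark}

\section{Implications for Online Calibration and Downstream Agents}

We now remove the table. For $J\subseteq[d]$, let $\chi_J(x)=\prod_{c\in J}x_c$. We use the standard decisional assumption on \emph{learning parity with noise} (LPN) \cite{BFKL93}.

\begin{definition}[LPN assumption]
Draw $J\subseteq[d]$ uniformly. A sample is a pair $(x,b)$, where $x\in\{\pm1\}^d$ is uniform and $b=\chi_J(x)$ with probability $3/4$. The assumption is that polynomial-size circuits distinguish polynomially many independent samples from uniform pairs with advantage $d^{-\omega(1)}$ at most.
\end{definition}

\subsection{Calibration against Halfspaces}

A \emph{halfspace test} is $1\{w^\top p>\theta\}$ times a signed coordinate vector. Calibration against these tests is decision calibration for two actions \cite{ZKSME21}.

\begin{proposition}\label{prop:lpn}
Assume LPN, and use standard parameters with constant $k$ and large $d$. No weighted forecaster of size $\poly(T)$ can, on every sequence of the form in Section~\ref{sec:tree}, have small bias on the test $Mp$ and on every halfspace test.
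\end{proposition}

\begin{proof}
We check the conditions of Lemma~\ref{lem:hints}. Every basic test other than $Mp$ is a sum of at most $N$ halfspace tests, which gives (a).

Draw the tags at depth one uniformly. For each $(i,j,c)$ with $i\ge2$, draw an independent secret $J=J_{i,j,c}$. For each $v$ at depth $i-1$, let $\tau_{vj,c}$ equal $\chi_J(\tau_v)$ with probability $3/4$, independently.

The tags are jointly indistinguishable from uniform. To see this, order the triples $(i,j,c)$ by depth, and make their bits uniform one triple at a time. When $(i,j,c)$ is reached, the tags at depth $i-1$ are already uniform, so the pairs $(\tau_v,\tau_{vj,c})$ are LPN samples. A distinguisher can generate all other bits with its own secrets. There are $\poly(d)$ steps. Since uniform tags are $0$-unpredictable, (b) follows.

For (c), take $u=2\chi_J(\tau_v)$. On the Boolean cube, $\chi_J(x)$ is a function of $\sum_{c\in J}x_c$. Extend it to a step function $G:\R\to\{\pm1\}$ with $|J|$ jumps, placed midway between the attainable sums. Put
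\[
\hat u(p)=2G\Big(\sum_{c\in J}\xi^{i-1}(p)_c\Big).
\]
The test $\hat u\,\Delta_{i,j,c}$ is a positive combination of halfspace tests with total weight $O(d)$, so its bias is small. Also $\hat u(p)=u$ whenever $\|\xi^{i-1}(p)-\tau_v\|_1<1/2$.

Finally, fix the round, the forecaster's coins, and the secrets and noise at depths greater than $i$. Then $a=\omega\,\Delta_{i,j,c}^\top(y-\hat p)$ is a polynomial-size function of the tags at depths at most $i$. Write $\tau=\tau_{vj,c}$, $\chi=\chi_J(\tau_v)$, and $a=a_0+\tau a_1$, where $a_0,a_1$ do not depend on $\tau$. Given the secrets and the other bits at depths at most $i$, the mean of $\tau$ is $\chi/2$. Hence
\[
\E[a\,(u-\tau)]=\E\big[a_0(2\chi-\chi/2)+a_1(\chi^2-1)\big]=3\,\E[a_0\tau].
\]
The statistic $a_0\tau$ has a polynomial-size circuit and has mean zero under uniform tags. Its expectation is therefore negligible, which completes (c).
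\end{proof}

\begin{theorem}\label{thm:calib}
Assume LPN. Calibration over $[0,1]^n$ against halfspace tests is not tractable.
\end{theorem}

\begin{proof}
Otherwise, choose the constant $k$ so that $T\ge(N/\eps)^C$, and run the forecaster with $n=N$ and $\omega=1$. Every halfspace test has bias at most $\eps$. Each coordinate of $p$ equals $\int_0^11\{p_\iota>\theta\}\,d\theta$, so the test $Mp$ has bias at most $N^2\eps$. This contradicts Proposition~\ref{prop:lpn}.
\end{proof}

\subsection{Forecasting for All Downstream Agents}

A downstream agent has finitely many actions, with bounded utilities that are affine in $y\in[0,1]^n$. In each round she best responds to $p_t$. The goal of \cite{RS24,R+26} is a single forecaster that gives every such agent low swap regret.

For a constant number of actions, this is statistically easy. On a grid of spacing $1/T$, the agents have only $\exp(\poly(n)\log T)$ distinct best-response regions, so Hedge and Fact~\ref{fact:fp} apply. We show that no polynomial-time method can replace this enumeration, whether or not it goes through calibration.

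\begin{corollary}\label{cor:downstream}
Assume LPN. Guaranteeing low swap regret to all downstream agents with four actions is not tractable.
\end{corollary}

\begin{proof}
Suppose that every such agent has expected swap regret at most $\eps T$. Fix a halfspace $\{w^\top p>\theta\}$, scaled so that $|w^\top y-\theta|\le1$ on the cube. Fix also a coordinate $\iota$ and an interval $(l,r)$ of length $\sqrt\eps$. Consider the agent with utilities
\[
0,\qquad\theta-w^\top y,\qquad y_\iota-r,\qquad l-y_\iota .
\]
The forecaster has finitely many possible outputs, so we may perturb the thresholds to exclude ties without changing which outputs lie in the halfspace. The agent takes her first action exactly on the event $Q=\{w^\top p>\theta,\ l<p_\iota<r\}$. Swapping it for the third or fourth action shows that $\E[1_Q(y_\iota-r)]\le\eps$ and $\E[1_Q(l-y_\iota)]\le\eps$. Thus $|\E[1_Q(y_\iota-p_\iota)]|\le\eps+\sqrt\eps\Pr[Q]$.

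Sum over $O(1/\sqrt\eps)$ consecutive intervals covering $[0,1]$. Every halfspace test then has expected error $O(\sqrt\eps\,T)$, contradicting Theorem~\ref{thm:calib}.
\end{proof}

\section{Implications for $\Phi$-Regret Minimization}

\subsection{Piecewise Affine Deviations with Two Pieces}

Regret against affine deviations is tractable \cite{GGM08,DFFPS25,FP26}. Let $\Phi_{\mathrm{half}}$ consist of the maps that apply one affine endomorphism of $\cZ$ on a halfspace and another on its complement.

\begin{theorem}\label{thm:half}
Assume LPN. Regret minimization against $\Phi_{\mathrm{half}}$ is not tractable.
\end{theorem}

\begin{proof}
Otherwise, choose the constant $k$ so that $T\ge((N+1)/\eps)^C$, and read weighted forecasts from the actions as in Section~\ref{sec:actions}. On the cap, $w^\top p>\theta$ is equivalent to $Rw^\top z'>\theta z_0$. Let $\gamma$ be the indicator of this halfspace in $z$. Then $\Rot[\gamma,A]\in\Phi_{\mathrm{half}}$ for every admissible $A$. The class also contains $\Rot[1,A_M]$ and the deviation of Lemma~\ref{lem:actions}(a). By Lemma~\ref{lem:actions}, the test $Mp$ and all halfspace tests have small bias. This contradicts Proposition~\ref{prop:lpn}.
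\end{proof}

The argument uses only $2^d\poly(n)$ deviations, and this subclass depends only on the parameters.

\subsection{Proximal Regret and Linear Swap Regret Are Incompatible}

Let $\Phi_{\mathrm{prox}}$ consist of the maps
\[
\prox_g(z)=\argmin_{u\in\cZ}\Big\{g(u)+\tfrac12\|u-z\|_2^2\Big\},
\]
where $g$ is $2$-Lipschitz on $\cZ$ and $g+\|\cdot\|_2^2/4$ is convex.

Projected gradient descent has regret $O(\sqrt T)$ against this class \cite{CDLWZ25}. To recall why, let $V(z)$ be the minimum value above. With step size $\eta$,
\[
V(z_{t+1})\le V(z_t)-\eta\,\ell_t^\top(z_t-\prox_g(z_t))+\eta^2/2 ,
\]
and $V$ varies by $O(1)$ over $\cZ$.

\begin{theorem}\label{thm:prox}
For infinitely many $n$, there are a linear map $\phi_0:\cZ\to\cZ$ and a horizon $T=n^{\Omega(\log n)}$ with the following property. For every algorithm, there are a fixed loss sequence and a deviation in $\Phi_{\mathrm{prox}}\cup\{\phi_0\}$ against which its expected regret is at least $T/n^{O(1)}$.
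\end{theorem}

\begin{proof}
Let $\Lambda$ be a large absolute constant. For large $B$, take $d=B$, $k=\lfloor\log B/\log(7\Lambda)\rfloor$, and $\eps=B^{-c_1}$, where $c_1$ is a large absolute constant. Then $N\le B^3$ and $T=B^k=n^{\Omega(\log n)}$. Let $\phi_0=\Rot[1,A_M]$. Use independent uniform tags, which are $0$-unpredictable, and the losses of Section~\ref{sec:actions}. Suppose that an algorithm always has expected regret at most $\eps T$ against each deviation. We verify the other hypotheses of Lemma~\ref{lem:tree}.

\medskip\noindent\emph{The actions stay in the cap.}
Let $\Pi$ be the projection onto $\{z\in\cZ:z_0\ge3/4\}$, and let $g(z)=\|z-\Pi z\|_2^2/2$. Then $\prox_g(z)=(z+\Pi z)/2$. If $z_0<3/4$, the projection raises $z_0$ to $3/4$. By concavity of $\sqrt{1-z_0^2}$, it moves $z'$ by at most $(3/\sqrt7)(3/4-z_0)$. Since $\|y/R\|_2\le1/10$, this deviation gains at least $(3/4-z_0)_+/5$. Hence $\Pr[z_0<1/2]\le20\eps$. By Lemma~\ref{lem:actions}(b), the test $Mp$ has small bias.

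\medskip\noindent\emph{Proximal maps enforce gradient tests.}
Let $G:\R^N\to\R$. Suppose that on $\{\|p\|_2\le4R\}$, its value, its gradient, and the Lipschitz constant of its gradient are all $N^{O(1)}$. We claim that
\begin{equation}\label{eq:grad}
\E\big[\omega^{-1}\,\nabla G(p)^\top(y-p)\big]\quad\text{is small.}
\end{equation}
Let $\bar G(z)$ be $G(Rz'/z_0)$ times a fixed smooth cutoff in $z_0$, which vanishes for $z_0\le1/4$ and equals one for $z_0\ge1/2$. Its gradient is bounded by some $K=N^{O(1)}$ and is $K$-Lipschitz. So $g=-\sqrt\eps\,\bar G$ is admissible when $c_1$ is large.

The point $u=\prox_g(z)$ is the projection of $z+\sqrt\eps\,\nabla\bar G(u)$ onto $\cZ$. In particular, $\|u-z\|_2\le\sqrt\eps K$. On the cap, $\bar G$ is constant along rays, so $\nabla\bar G(z)\perp z$. It follows that, on the cap,
\[
u=z+\sqrt\eps\,\nabla\bar G(z)+O(\eps K^2),
\qquad
\tilde y^\top\nabla\bar G(z)=\omega^{-1}\nabla G(p)^\top(y-p).
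\]
Dividing the regret bound by $\sqrt\eps$ proves \eqref{eq:grad}, because the rounds off the cap contribute a small amount.

Apply \eqref{eq:grad} to $G(p)=-(w^\top p-\theta)_+^2/2$ for each inequality defining $Y$. Here $\nabla G(p)^\top(y-p)\ge(w^\top p-\theta)_+^2$. By \eqref{eq:repair} and Cauchy--Schwarz, $\E\|p-\hat p\|_1$ is small. Hence $\E[\omega\,y^\top M\hat p]$ is small, and \eqref{eq:grad} also holds with $\hat p$ in place of $p$.

\medskip\noindent\emph{A gradient test reads the tags.}
Except with probability at most $4T^2e^{-d/8}$, which is small, any two tags differ in at least $d/4$ coordinates. They are then at Euclidean distance at least $\sqrt d$. We work on this event, and use $G=0$ off it.

Let $\Gamma:\R^d\to[0,1]$ be a smooth radial bump that equals one within radius $\sqrt d/4$ and vanishes beyond radius $\sqrt d/2$, with gradient $O(1/\sqrt d)$ and bounded Hessian. For $i\ge2$ and $c\in[d]$, put
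\[
G(p)=\sum_{v\text{ of depth }i-1}\Gamma\big(\xi^{i-1}(p)-\tau_v\big)\sum_j\tau_{vj,c}\,\Delta_{i,j,c}^\top p .
\]
At most one bump is nonzero at any point, so $G$ has the regularity required for \eqref{eq:grad}.

Let $Q$ be the event $\|\xi^{i-1}(\hat p)-\xi^{i-1}(y)\|_2\ge\sqrt d/4$. Off $Q$, the bump of the current node is locally equal to one, and \eqref{eq:identities} gives $\nabla G(\hat p)^\top(y-\hat p)=2\,\wrong_{i,c}$. On $Q$, this quantity is $O(1)$ in absolute value, because $\|\xi^{i-1}(y-\hat p)\|_2\le2\sqrt d$. By \eqref{eq:identities} and Markov's inequality for the squared distance, $\Pr[Q]\le64\,\E\,\miss_{i-1}$. Since $\omega^{-1}\in[1,2]$, \eqref{eq:grad} yields
\[
\E\,\wrong_{i,c}\le O(1)\,\E\,\miss_{i-1}+\text{small},
\]
with an absolute constant, which determines $\Lambda$. For $i=1$, use $G(p)=\sum_j\tau_{j,c}\Delta_{1,j,c}^\top p$.

Thus Lemma~\ref{lem:tree} applies with a small $\alpha$, and gives $\alpha\ge(7\Lambda)^{-k}/10\ge1/(10B)$. This is a contradiction when $c_1$ is large.
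\end{proof}

\begin{corollary}
On the Euclidean ball, no tractable class of deviations contains all other tractable classes. The same is true if only the number of rounds is required to be polynomial.
\end{corollary}

\begin{proof}
Such a class would contain both $\Phi_{\mathrm{prox}}$ and all linear endomorphisms. By Theorem~\ref{thm:prox}, it would not admit a polynomial bound on the number of rounds.
\end{proof}

\end{document}
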